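# Strong consistency of minimum description length segmentation under sharp moment and segment-length conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Davis and Yau (2013) proved that minimum description length (MDL) model selection for piecewise stationary time series is strongly consistent when the log-likelihood and the score have more than four moments and every segment occupies a fixed fraction of the sample. We halve the moment requirement and extend the theorem to segments as short as $n^a$, with no fixed bound on the number of fitted change-points. For ARMA and GARCH models we find the exact threshold $a^*$: the procedure is strongly consistent for $a>a^*$ and fails almost surely for $a<a^*$. The threshold depends on the tail index, kurtosis and skewness of the innovations and on the model dimension. With segments of length proportional to $n$, ARMA models need a finite fourth moment in place of $8+\delta$ moments. GARCH models need $4+\delta$ moments of the innovations in place of $8+\delta$ moments of the observations. In neither case can the exponent four be lowered.

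**AMS 2000 subject classifications:** Primary 62M10; secondary 62F12, 60F15.

**Keywords and phrases:** ARMA, GARCH, minimum description length, multiple change-points, quasi-likelihood, strong consistency.

## 1. Introduction

A common way to describe a non-stationary time series is to cut it into stationary pieces and fit a parametric model to each. Davis, Lee and Rodriguez-Yam [7, 8] proposed choosing the cuts, the model orders and the parameters together by minimizing a description length. Their MDL criterion is a negative log-likelihood, usually a Gaussian quasi-likelihood, plus a charge of order $\log n$ per segment. The constants in this charge come from a coding argument and are not tuned to the data. The user has to choose only the candidate models and a minimum segment length.

The general strong consistency theorem for this procedure is Theorem 3 of Davis and Yau [9]. It requires all segments to have length at least $\epsilon n$, and the log-likelihood and score to have $4+\delta$ moments. For ARMA and GARCH models this becomes $8+\delta$ moments of the observations, a condition that reappears in later applications such as [18]. Convergence in probability was studied by Davis, Hancock and Yao [6] for autoregressions, and by Bardet, Kengne and Wintenberger [2] for a related criterion with a fixed model and a bounded number of breaks. Ding et al. [11] obtained strong consistency for mean changes in independent sub-Gaussian data, using a sufficiently large multiple of $\log n$ as penalty. Two-stage methods apply an information criterion to screened candidates [4, 16]. It is also known that heavy tails create short spurious segments and that a minimum length counteracts this [12]. These results do not determine how many moments the MDL criterion needs, or how short its segments may be.

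We address both questions. Theorem 1 gives strong consistency for general likelihoods with minimum segment length of order $n^a$, $0<a\le1$. At $a=1$, which is the setting of [9], the moment exponent drops from four to two. Theorem 2 shows that the conditions are sharp for ARMA and GARCH models. The critical value of $a$ is the maximum over the pieces of
$$\max\Big\{\frac4{\bar\nu},\ \frac{\kappa-1}{\kappa+d/2}\Big\}.$$
Here $\bar\nu$ is the moment index of the innovations, $d$ is the number of parameters, and $\kappa$ is the largest ratio of score variance to curvature. The first term comes from single outliers. The second comes from moderate deviations and can be positive even when all moments are finite.

Section 2 defines the estimator and states the assumptions. Section 3 proves the general theorem. Section 4 treats independent observations, ARMA and GARCH processes, and proves the converse. The propositions and the lemma of Section 3 are proved in the Appendix.

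## 2. Setting and assumptions

An interval is a set $I$ of consecutive integers, and $|I|$ is its cardinality. The letters $C,c$ denote positive constants that may change from line to line. In almost sure bounds $C$ may depend on the sample path, but not on $n$, the interval or the parameter.

Let $m_o$ be fixed and let $\{X_{t,j}\}_{t\in\mathbb Z}$, $j=1,\dots,m_o+1$, be stationary ergodic processes, not necessarily independent. The change-points $0=\tau_0<\dots<\tau_{m_o+1}=n$ are deterministic and depend on $n$. The $j$-th *piece* is $T_j=(\tau_{j-1},\tau_j]$, of length $n_j$. As in [9], we observe
$$Y_t=X_{t-\tau_{j-1},j},\qquad t\in T_j .$$

There are finitely many models $\xi$, each with a compact parameter set $\Theta(\xi)\subset\mathbb R^{d(\xi)}$. Their disjoint union $\Psi$ has points $\psi=(\xi,\theta)$, and we write $d(\psi)=d(\xi)$. Let $l_{t,j}(\psi)$ be the conditional log-likelihood, or quasi-log-likelihood, of $X_{t,j}$ given its infinite past. Let $\tilde l_t(\psi)$ be the same function evaluated at $Y_t,Y_{t-1},\dots$, where $Y_s=0$ for $s\le0$. Both are assumed continuous in $\psi$.

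A partition of $[1,n]$ into $m+1$ *segments* $J$ with parameters $\psi_J$ has description length
$$\mathrm{MDL}=\log^+m+\sum_J\Big\{\mathrm{pen}(J,\psi_J)-\sum_{t\in J}\tilde l_t(\psi_J)\Big\},\tag{2.1}$$
where
$$\mathrm{pen}(J,\psi)=\log n+\tfrac12d(\psi)\log|J|+\mathrm{code}(\xi).$$
The constant $\mathrm{code}(\xi)\ge0$ is the cost of encoding the orders. The estimator $(\hat m,\hat\tau_j,\hat\psi_j)$ is any minimizer of (2.1) over all $m\ge0$, all parameters, and all partitions with $|J|\ge h_n$ for every $J$. We assume that
$$hn^a\le h_n\le\min_jn_j\qquad\text{for some }h>0\text{ and }0<a\le1.\tag{2.2}$$
The estimator of [9] corresponds to $a=1$.

Let $\psi_j^o$ be the true parameter of the $j$-th piece and $d_j=d(\psi_j^o)$. Put
$$r_{t,j}(\psi)=l_{t,j}(\psi)-l_{t,j}(\psi_j^o),\qquad R_I^{(j)}(\psi)=\sum_{t\in I}\{\tilde l_t(\psi)-\tilde l_t(\psi_j^o)\}.$$

Dependence enters through a one-sided, uniform version of Assumption 4 of [9]. For a stationary sequence $W$ with $EW_1^+<\infty$, write $W\in\mathcal U(w)$ if
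$$\max_{I\subset[1,n]}\sum_{t\in I}(W_t-x)=o(n^w)\quad\text{a.s., for every real }x>EW_1 .$$
The maximum is over intervals, including the empty one. For ergodic $W$, membership in $\mathcal U(1)$ follows from the ergodic theorem. Lemma 1 below gives moment conditions for $w<1$.

Fix $b$ with $0<b\le a/2$. The following assumptions are made for every $j$.

**Assumption 1.**

A) For every compact $F\subset\Psi$, the sequence $\sup_{\psi\in F}r_{t,j}(\psi)$ is in $\mathcal U(b)$.

B) $Er_{1,j}(\psi)\le0$ for all $\psi$. The set $Z_j=\{\psi:Er_{1,j}(\psi)=0\}$ is disjoint from $Z_{j\pm1}$, and $d(\psi)>d_j$ for all $\psi\in Z_j\setminus\{\psi_j^o\}$.

The next assumption describes the likelihood near $Z_j$. Let $\mathcal F_t=\sigma(X_{s,j},s\le t)$. For an adapted sequence $V$ put
$$Q_t(V)=\tfrac13V_t^2+\tfrac23E(V_t^2\mid\mathcal F_{t-1}).$$

**Assumption 2.** On a compact neighborhood $N_j$ of $Z_j$ in $\Psi$,
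$$r_{t,j}(\psi)=g_j(\psi)^TU_t(\psi)-\tfrac12g_j(\psi)^TH_t(\psi)g_j(\psi).\tag{2.3}$$
The vector $g_j$ is deterministic and continuous and vanishes exactly on $Z_j$. Its dimension may depend on the model. The terms $U_t$ and $H_t$, and $B_t$ below, are fixed functions of $(X_{t,j},X_{t-1,j},\dots)$ with the following properties.

A) $E(U_t(\psi)\mid\mathcal F_{t-1})=0$. Within each model, $|U_t(\psi)|\le B_t$ and $|U_t(\psi)-U_t(\psi')|\le B_t|\theta-\theta'|^\alpha$, where $0<\alpha\le1$ and $EB_1^2<\infty$.

B) $H_t$ is symmetric and continuous in $\psi$, $E\sup_{N_j}\|H_1\|<\infty$, and $H(\psi)=EH_1(\psi)$ is positive definite.

C) The sequences $Q_t(B)$, $Q_t(u^TU(\psi))$ for each pair $(u,\psi)$, and $\sup_F\{-u^TH_t(\psi)u\}$ for each compact set $F$ of such pairs are in $\mathcal U(a)$.

We let $\kappa_j>0$ be any constant such that, in the semidefinite order,
$$E\,U_1(\psi)U_1(\psi)^T\le\kappa_jH(\psi),\qquad\psi\in Z_j.\tag{2.4}$$
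When the information identity holds, one can take $\kappa_j=1$.

**Example 1.** Suppose that a model has a convex parameter set and a twice continuously differentiable likelihood. Suppose also that it meets $Z_j$ only at $\theta^*$, where its likelihood coincides with that of $\psi_j^o$. Then (2.3) is Taylor's formula, with
$$g_j=\theta-\theta^*,\qquad U_t=l'_{t,j}(\theta^*),\qquad H_t=-2\int_0^1(1-s)\,l''_{t,j}(\theta^*+sg_j)\,ds .$$
In an unidentified model one expands only in the identified coordinates, as in [14], [1] and Assumption 5B of [9]. Then $U_t$ depends on the remaining coordinates. □

The last assumption controls the ends of a piece. For $I\subset T_j$ put $\Delta_I(\psi)=R_I^{(j)}(\psi)-\sum_{t\in I}r_{t-\tau_{j-1},j}(\psi)$.

**Assumption 3.** Almost surely, the following bounds hold uniformly over the intervals concerned.

A) For $I\subset T_j$, $\sup_\Psi|\Delta_I|=o(n^b)$, and $|\Delta_I(\psi)|\le Cn^{a/2}|g_j(\psi)|$ on $N_j$.

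B) For $i=j\pm1$, $P\subset T_i$ and $\psi\in N_j$,
$$R_P^{(j)}(\psi)\le Cn^{a/2-b}|g_j(\psi)|\,\{n^b+|P|+|R_P^{(i)}(\psi)|\}.$$

Part A plays the role of Assumption 1 of [9]. Part B holds whenever $|\tilde l_t(\psi)-\tilde l_t(\psi_j^o)|\le A_t|g_j(\psi)|$ with $\sum_PA_t\le C(n^b+|P|)$. The more generous form is needed for GARCH processes with infinite variance.

All three assumptions persist when $a$ is increased or $N_j$ is shrunk. We may therefore suppose that $|g_j|\le1$ on $N_j$ and that $N_j\cap Z_{j\pm1}=\emptyset$. Set $G_j=|g_j|$ on $N_j$ and $G_j=1$ elsewhere.

**Remark 1.** In the setting of [9], take $a=1$ and $b=1/2$. Assumption 2C is then automatic. Under geometric mixing, Lemma 1 shows that membership in $\mathcal U(1/2)$ costs $2+\delta$ moments, whereas [9] requires $4+\delta$. Our hypotheses are not formally implied by those stated in [9]. We place suprema inside expectations. We also state as assumptions the martingale property, the nonsingular curvature and the uniformity in unidentified parameters that are used in the proof of Lemma 2 there.

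## 3. Main results

We begin with two bounds on the likelihood gain over an interval inside one piece. Both are stated under (2.2) and Assumptions 1–3.

**Proposition 1.** *Almost surely, uniformly over intervals $I\subset T_j$,*
$$\sup_\Psi R_I^{(j)}\le C|I|+o(n^b).$$
*If $F\subset\Psi$ is compact and disjoint from $Z_j$, then in the same sense $\sup_FR_I^{(j)}\le-c|I|+o(n^b)$.*

**Proposition 2.** *For every $\eta>0$ there is $c>0$ with the following property. Almost surely, for each $h'>0$ and all large $n$,*
$$R_I^{(j)}(\psi)\le\kappa_j\log\frac{n_j}{|I|}+\eta\log n-c|I|G_j(\psi)^2$$
*for all $\psi\in\Psi$ and all intervals $I\subset T_j$ with $|I|\ge h'n^a$.*

The term $\log(n_j/|I|)$ is familiar from the increments of Brownian motion [5]. Its coefficient matters here because the constants in the penalty are fixed.

**Theorem 1.** *Suppose that (2.2) and Assumptions 1–3 hold, and that*
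$$a>\frac{\kappa_j-1}{\kappa_j+d_j/2}\qquad\text{for every }j.\tag{3.1}$$
*Then almost surely, for every choice of minimizers, $\hat m=m_o$ and all models are selected correctly for all large $n$. Moreover,*
$$\hat\tau_j-\tau_j=o(n^b),\qquad\hat\psi_j\to\psi_j^o,\qquad|g_j(\hat\psi_j)|^2=O(n_j^{-1}\log n).$$
*Condition (3.1) always holds when $a=1$.*

*Proof.* By (3.1), $\gamma=\min_j\{1+ad_j/2-\kappa_j(1-a)\}$ is positive. Let $\eta=\min(a,\gamma)/8$. Fix a path on which Assumption 3 and both propositions hold, and let $n$ be large.

The nonempty sets $J\cap T_j$ are called the *cells* of a fitted segment $J$. Choose a longest one as its *main cell* $I=I(J)$, and let $j=j(J)$ be the index of the piece containing it. Then $|I|\ge hn^a/(m_o+1)$. The other cells are *side cells*. Each true change-point creates at most one extra cell, so there are at most $m_o$ side cells altogether, whatever the value of $\hat m$.

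Define
$$f_j(x)=\log n+\tfrac12d_j\log x-\kappa_j\log(n_j/x).$$
Every main cell satisfies $f_j(|I|)\ge\gamma\log n-C$. Proposition 2 gives
$$\mathrm{pen}(J,\psi_J)-R_I^{(j)}(\psi_J)\ge f_j(|I|)-\eta\log n+\mathcal E_J,\tag{3.2}$$
where
$$\mathcal E_J=\tfrac12(d(\psi_J)-d_j)^+\log|I|+c|I|G_j(\psi_J)^2\ge0.$$
To justify the positive part, note that $G_j$ is bounded away from zero on models of dimension below $d_j$. On those models the term of order $|I|$ absorbs the saving in the penalty, once $c$ is halved.

*Step 1: the side cells are short.* For a side cell $P=J\cap T_i$ write $R_P=R_P^{(i)}(\psi_J)$. The true partition is admissible by (2.2). Comparing the minimizer with it and using (3.2), we obtain
$$0\le\sum_J\mathcal E_J\le C\log n+\sum_PR_P.\tag{3.3}$$
Apply Proposition 2 if $|P|\ge h'n^a$ and Proposition 1 otherwise. Since $h'$ is arbitrary, $R_P\le o(n^a)$. Hence (3.3) gives $|R_P|=o(n^a)$ for every side cell, and
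$$\max_JG_{j(J)}(\psi_J)\to0.\tag{3.4}$$
In particular $\psi_J\in N_{j(J)}$ for every $J$.

Suppose that a side cell $P$ of $J$ lies in a piece adjacent to $T_{j(J)}$. Proposition 1 with $F=N_{j(J)}$ gives
$$R_P\le-c|P|+o(n^b).\tag{3.5}$$
Thus $|P|=o(n^a)$, so $P$ is not a whole piece and $J$ cannot extend beyond it. Therefore every side cell is of this kind. Substituting (3.5) in (3.3) yields
$$|P|+|R_P|=o(n^b)\qquad\text{for every side cell }P.\tag{3.6}$$

It follows that the main cells in $T_j$ cover all but $o(n^b)$ of its points. Let $k_j\ge1$ be their number. The segments with $j(J)=j$ are consecutive, and their union $\hat T_j$ differs from $T_j$ in $o(n^b)$ points.

*Step 2: each piece has one segment.* Let $P$ be a side cell of $J$ and let $j=j(J)$. By Assumption 3B and (3.6),
$$R_P^{(j)}(\psi_J)\le Cn^{a/2}|g_j(\psi_J)|\le\tfrac14c|I||g_j(\psi_J)|^2+C.$$
A segment has at most two side cells. Hence (3.2) remains true with $R_J^{(j)}$ in place of $R_I^{(j)}$, after halving $c$ and subtracting a constant on the right.

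Replace the $k_j$ segments in $\hat T_j$ by the single segment $\hat T_j$ with parameter $\psi_j^o$. The new partition is admissible, $\log^+m$ does not increase, and $\mathrm{pen}(\hat T_j,\psi_j^o)\le f_j(n_j)+C$. By optimality,
$$\sum_{J:\,j(J)=j}\{f_j(|I(J)|)-\eta\log n-C+\mathcal E_J\}\le f_j(n_j)+C.$$
The longest of these main cells has at least $n_j/(2k_j)$ points, so its value of $f_j$ is at least $f_j(n_j)-C\log(2k_j)$. Each of the others has value at least $\gamma\log n-C$. Consequently
$$(k_j-1)\gamma\log n+\sum_{J:\,j(J)=j}\mathcal E_J\le2\eta k_j\log n.\tag{3.7}$$
Since $2\eta\le\gamma/4$, this forces $k_j=1$. Thus $\hat m=m_o$ and $\hat\tau_j-\tau_j=o(n^b)$.

*Step 3: the models and parameters.* Now (3.7) gives $\mathcal E_J\le\frac a4\log n$, while $\frac12\log|I|\ge\frac a2\log n-C$. Hence $d(\hat\psi_j)\le d_j$. Since $|I|\sim n_j$, the stated bound on $g_j(\hat\psi_j)$ also follows. By (3.4), every limit point of $\hat\psi_j$ lies in $Z_j$, and by Assumption 1B it equals $\psi_j^o$. Convergence in $\Psi$ implies that the selected model is eventually the true one. □

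The following lemma verifies the conditions $\mathcal U(w)$. Let $\{\varepsilon_t\}$ be iid and let $W_t=F(\varepsilon_t,\varepsilon_{t-1},\dots)$ take values in a normed space. Obtain $W_t^{[k]}$ by replacing $(\varepsilon_u)_{u\le t-k}$ with an independent copy. Following [19], call $W$ *geometric-moment contracting* (GMC) if, for some $s\in(0,1]$ and $\rho<1$,
$$E\|W_t\|^s<\infty,\qquad E\|W_t-W_t^{[k]}\|^s\le C\rho^k.$$
This property is preserved by linear filters with geometrically decaying coefficients. By the Cauchy–Schwarz inequality, it is also preserved by maps that are locally Hölder with polynomially growing constants. These include sums, products and suprema over a parameter, as well as logarithms and reciprocals of variables bounded away from zero.

**Lemma 1.** *Let $0<w\le1$. A real stationary sequence $W$ is in $\mathcal U(w)$ under either of the following conditions.*

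*i) $W$ is GMC or strongly mixing at a geometric rate, and $E(W_1^+)^p<\infty$ for some $p>1/w$.*

*ii) $W$ is GMC and $W_t\le\sum_{k\ge0}\rho^kz(\varepsilon_{t-k})$, where $0\le\rho<1$, $z\ge0$ and $Ez(\varepsilon_1)^{1/w}<\infty$.*

For iid sequences this is a form of the classical law for delayed sums [15].

## 4. Applications

### 4.1. Independent observations

**Proposition 3.** *Let each piece be iid and let Assumption 1B hold. Suppose that every model meeting $Z_j$ is as in Example 1, with $El'_{1,j}(\theta^*)=0$ and $-El''_{1,j}(\theta^*)$ positive definite. Suppose that, for some $\nu\ge2$ and every $j$,*
$$E\sup_\Psi\big(|l_{1,j}|^\nu+|l'_{1,j}|^\nu+\|l''_{1,j}\|^{\nu/2}\big)<\infty.$$
*Then Assumptions 1–3 hold with $b=1/\nu$ and any $a\in[2/\nu,1]$.*

*Proof.* Example 1 gives Assumptions 2A and 2B on a small neighborhood. Lemma 1(ii) gives Assumptions 1A and 2C. Here $\Delta_I=0$. Assumption 3B follows from the mean value theorem and Lemma 1(ii) applied to $\sup_\Psi|l'_{t,j\pm1}|$. □

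In particular, second moments of the likelihood and the score suffice when $a=1$.

In the rest of this section each piece is driven by iid innovations $\varepsilon_t$ with mean zero and variance one. Their law may depend on $j$ and need not have a density. We write $\mu_k=E\varepsilon_1^k$, assume $\psi_j^o\ne\psi_{j+1}^o$, and omit $j$ where possible. A subscript $o$ marks true values, and $\rho$ denotes a suitable constant in $(0,1)$.

### 4.2. ARMA processes

Let $\phi(\mathsf L)(X_t-\mu)=\sigma\vartheta(\mathsf L)\varepsilon_t$, where $\mathsf L$ is the lag operator, $\phi(0)=\vartheta(0)=1$, and the degrees are at most $p$ and $q$. Thus $d=p+q+2$. On the compact parameter sets, $\sigma>0$ and neither polynomial has a zero in the closed unit disc. The true polynomials are coprime and have exactly the true orders as degrees. The Gaussian quasi-likelihood is
$$l_t(\psi)=-\tfrac12\{\log\sigma^2+e_t(\psi)^2\},\qquad e_t(\psi)=\sigma^{-1}(\phi/\vartheta)(\mathsf L)(X_t-\mu).$$
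Let $\tilde e_t$ be the same residual computed from $Y$.

**Proposition 4.** *Suppose that $E|\varepsilon_1|^\nu<\infty$ in every piece, for some $\nu\ge4$. Then Assumptions 1–3 hold with $b=2/\nu$ and any $a\in[4/\nu,1]$, and (2.4) holds with*
$$\kappa=\tfrac14\Big\{\mu_4+1+\sqrt{(\mu_4-3)^2+8\mu_3^2}\Big\}.\tag{4.1}$$

*Proof.* Write $\phi\vartheta_o-\vartheta\phi_o=\sum_{i=1}^Kv_iz^i$, with $K=\max(p+q_o,q+p_o)$. Set
$$y=\frac{\sigma_o^2}{\sigma^2},\qquad v_0=\frac{\phi(1)(\mu_o-\mu)}{\vartheta(1)\sigma_o},\qquad\zeta_t=\Big(1,\ \big\{(\vartheta\phi_o)^{-1}(\mathsf L)\varepsilon_{t-i}\big\}_{i=1}^K\Big)^T.$$
With $v=(v_0,\dots,v_K)^T$ we have $e_t=\sqrt y(\varepsilon_t+v^T\zeta_t)$. Let
$$\chi(y)=\frac{y-1-\log y}{(y-1)^2}=\int_0^1\frac{1-s}{(1+s(y-1))^2}\,ds.$$
Expanding the square shows that (2.3) holds on all of $\Psi$, with
$$g=\binom{y-1}{v},\qquad U_t=-\binom{(\varepsilon_t^2-1)/2}{y\varepsilon_t\zeta_t},\qquad H_t=\begin{pmatrix}\chi(y)&0\\0&y\zeta_t\zeta_t^T\end{pmatrix}.$$
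Here $U_t$ is a martingale difference. The coordinates of $\zeta_t$ are linearly independent in $L^2$, so $H(\psi)$ is positive definite. Therefore $Er_1\le0$, with equality exactly when $\psi$ has the true mean, variance and transfer function. Coprimality then gives Assumption 1B.

On $Z$, the matrix $H^{-1/2}E(U_1U_1^T)H^{-1/2}$ is the direct sum of an identity matrix and
$$\begin{pmatrix}(\mu_4-1)/2&\mu_3/\sqrt2\\\mu_3/\sqrt2&1\end{pmatrix}.\tag{4.2}$$
Its largest eigenvalue is (4.1).

By Cauchy's estimate, all filter coefficients and their Lipschitz constants in $\theta$ are $O(\rho^k)$. Hence $|r_t|$, $|U_t|$, $\|H_t\|$ and the Lipschitz constant of $U_t$ are bounded by
$$B_t=C\Big(1+\sum_{k\ge0}\rho^k\varepsilon_{t-k}^2\Big).$$
Also $Q_t(B)\le C(1+\sum_k\rho^k\varepsilon_{t-k}^4)$. All sequences in Assumptions 1A and 2C are GMC, so Lemma 1(ii) completes the verification of Assumptions 1 and 2.

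For Assumption 3, write $\tilde e_t=\pi_{-1}(\psi)+\sum_{k\ge0}\pi_k(\psi)Y_{t-k}$. We have $\phi/\vartheta-\phi_o/\vartheta_o=\sum_{i\ge1}v_iz^i/(\vartheta\vartheta_o)$ and $|\mu-\mu_o|+|\sigma-\sigma_o|\le C|g|$. Therefore
$$|\pi_k(\psi)|\le C\rho^k,\qquad|\pi_k(\psi)-\pi_k(\psi^o)|\le C\rho^k|g(\psi)|.$$
By the Borel–Cantelli lemma,
$$M_n=\max_j\max_{0\le t\le n}\Big(1+\sum_{k\ge0}\rho^kX_{t-k,j}^2\Big)=o(n^b)\quad\text{a.s.}$$
For $t=\tau_{j-1}+i\in T_j$ we obtain $|\tilde e_t-e_i|\le C\rho^i\sqrt{M_n}$ and $|\tilde e_t+e_i|\le C\sqrt{M_n}$. The increments of these two quantities between $\psi^o$ and $\psi$ obey the same bounds multiplied by $|g|$. Thus $|\Delta_I|\le CM_n|g|$ on $\Psi$, which proves Assumption 3A.

Finally, $|\tilde l_t(\psi)-\tilde l_t(\psi_j^o)|\le C|g|(1+\sum_k\rho^kY_{t-k}^2)$ for every $t$. The sum of the right side over $P$ is at most $C|g|(|P|+\sum_PY_t^2+M_n)$. Since $X_{t,j\pm1}^2\in\mathcal U(b)$ by Lemma 1(ii), Assumption 3B follows. □

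### 4.3. GARCH processes

Let each piece be a strictly stationary solution of
$$X_t=\sigma_t\varepsilon_t,\qquad\sigma_t^2=\omega+\sum_{i=1}^p\alpha_iX_{t-i}^2+\sum_{i=1}^q\beta_i\sigma_{t-i}^2,$$
with $p\ge1$, $q\ge0$ and $\varepsilon_t^2$ nondegenerate. Thus $d=p+q+1$. As in [3, 9], all parameters lie in an interval $[\underline u,\overline u]\subset(0,\infty)$ and $\sum\beta_i\le\rho_o<1$. Put $\alpha(z)=\sum\alpha_iz^i$ and $\beta(z)=1-\sum\beta_iz^i$, and assume that the true polynomials are coprime. The quasi-likelihood is
$$l_t=-\tfrac12(\log v_t+e_t^2),\qquad e_t=X_t/\sqrt{v_t},\qquad v_t(\psi)=c_0(\psi)+\sum_{k\ge1}c_k(\psi)X_{t-k}^2,$$
where $c_0=\omega/\beta(1)\ge\underline u$ and $\sum_{k\ge1}c_kz^k=\alpha(z)/\beta(z)$. A tilde again marks quantities computed from $Y$.

We use the following standard facts from [3] and [13, Chapter 2]. First, $v_t(\psi^o)=\sigma_t^2$ and $c_k\le C\rho^k$ uniformly. Second, the vector of lagged values of $X_t^2$ and $\sigma_t^2$ solves a causal affine recursion with iid coefficient matrices $\mathbf A_t$. Third, strict stationarity implies, for some $s\in(0,1)$, that
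$$E|X_t|^{2s}<\infty,\qquad E\|\mathbf A_k\cdots\mathbf A_1\|^s\le C\rho^k.$$
Hence $X_t^2$ and $v_t(\cdot)$ are GMC.

**Proposition 5.** *Suppose that $E|\varepsilon_1|^\nu<\infty$ in every piece, for some $\nu>4$. Then Assumptions 1–3 hold whenever $2/\nu<b<a/2\le1/2$, and (2.4) holds with*
$$\kappa=(\mu_4-1)/2.\tag{4.3}$$

No moment condition is placed on $X_t$, so integrated GARCH processes are included.

*Proof.* With $y_t=v_t(\psi^o)/v_t(\psi)$ we have $r_t=\frac12\{\log y_t-(y_t-1)\varepsilon_t^2\}$. Thus $2r_t\le\varepsilon_t^2+\log(\sigma_t^2/\underline u)$, and Lemma 1(i) gives Assumption 1A.

Next, $Er_1=-\frac12E(y_1-1-\log y_1)\le0$. No nontrivial relation $u_0+\sum_{k\ge1}u_kX_{t-k}^2=0$ can hold almost surely, since it would make some $\varepsilon_{t-k}^2$ a function of its past. Hence $Z$ consists of those $\psi$ with $c_k(\psi)=c_k(\psi^o)$ for all $k\ge0$. Coprimality gives Assumption 1B.

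Define $g=(g_0,\dots,g_K)^T$, with $K=\max(p+q_o,q+p_o)$, by
$$g_0=c_0(\psi^o)-c_0(\psi),\qquad\sum_{i=1}^Kg_iz^i=\alpha_o\beta-\alpha\beta_o.$$
Put
$$\zeta_t=v_t(\psi)^{-1}\Big(1,\ \big\{(\beta\beta_o)^{-1}(\mathsf L)X_{t-i}^2\big\}_{i=1}^K\Big)^T.$$
Then $y_t-1=g^T\zeta_t$, and (2.3) holds with
$$U_t=-\tfrac12(\varepsilon_t^2-1)\zeta_t,\qquad H_t=\chi(y_t)\zeta_t\zeta_t^T.$$

We bound these terms near $Z$. For $k\ge1$, $c_k$ is a polynomial in $\theta$ of degree at most $k$ with nonnegative coefficients. Since all parameters are at least $\underline u$, the logarithm of any nonzero polynomial of this kind has Lipschitz constant at most $Ck$. Given $\delta>0$, we can therefore choose $N$ on which
$$e^{-\delta k}c_k(\psi^o)\le c_k(\psi)\le e^{\delta k}c_k(\psi^o),\qquad k\ge1.\tag{4.4}$$

We claim that on $N$, for $1\le i\le K$, the coefficient of $z^k$ in $z^i/(\beta\beta_o)$ is at most $Cke^{\delta k}c_k(\psi^o)$. If $q_o=0$, then $Z=\{\psi^o\}$ and this is immediate. Otherwise every model meeting $Z$ has $q\ge1$. The coefficients $f_k$ of $1/\beta$ are sums over compositions of $k$, so $f_kf_l\le f_{k+l}$ and $f_{k+1}\ge\underline uf_k$. In particular $c_k$ and $f_{k-1}$ are comparable up to constants. By (4.4), the coefficient in question satisfies
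$$\sum_lf_l(\psi)f_{k-i-l}(\psi^o)\le Cke^{\delta k}f_{k-i}(\psi^o)\le Cke^{\delta k}c_k(\psi^o),$$
as claimed. This coefficient is also a polynomial of the kind above, so its Lipschitz constant on $N$ is at most $Ck^2e^{\delta k}c_k(\psi^o)$.

Choose $\eta>0$ with $\eta\le s/\nu$ and $2\eta/s<a/2-b$. Then choose $\delta$ and $\rho_1$ with $e^{2\delta}\rho^\eta<\rho_1<1$. As in [13, Chapter 7], the inequality $x/(1+x)\le x^\eta$ gives $c_kX_{t-k}^2/v_t\le C(\rho^kX_{t-k}^2)^\eta$. Hence, on $N$,
$$|\zeta_t|+y_t+y_t^{-1}\le CA_t,\qquad A_t=1+\sum_{k\ge1}\rho_1^k|X_{t-k}|^{2\eta},\tag{4.5}$$
and $\zeta_t$ has Lipschitz constant at most $CA_t^2$. Moreover $EA_t^\nu<\infty$.

Take $B_t=C(1+\varepsilon_t^2)A_t^2$, and note that $\|H_t\|\le CA_t^4$. The absence of linear relations shows that $H$ is positive definite. The sequences in Assumption 2C are GMC, and their positive parts have moments of order $\nu/4>1/a$. Lemma 1(i) now gives Assumption 2. On $Z$ we have $\chi(y_t)=1/2$, which gives (4.3).

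For Assumption 3, the Borel–Cantelli lemma gives $X_{t,j}^2\le C(1+|t|)^{1/s}$ for all $t\in\mathbb Z$, almost surely. The bounds (4.5) are algebraic, so they also hold with $Y$ in place of $X$. Therefore, for $t\le n$ and $\psi\in N_j$,
$$|\tilde l_t(\psi)-\tilde l_t(\psi_j^o)|=\tfrac12\big|\log\tilde y_t+(\tilde y_t^{-1}-1)\tilde e_t(\psi)^2\big|\le Cn^{2\eta/s}|g|\{1+\tilde e_t(\psi)^2\}.\tag{4.6}$$
The same bound holds without tildes.

Let $t=\tau_{j-1}+i\in T_j$. Both $|\tilde v_t-v_i|$ and $|\tilde\zeta_t-\zeta_i|$ are at most $C\rho^in^{C_1}$ for a fixed $C_1$. If $C_2$ is large, the terms with $i>C_2\log n$ thus contribute $o(1)$ to $\Delta_I$ on $\Psi$, and $o(1)|g|$ on $N_j$. For $i\le C_2\log n$, the quantities $e_i^2$, $\tilde e_t^2$, $|\log v_i|$ and $|\log\tilde v_t|$ are bounded by a power of $\log n$. Together with (4.6), this proves Assumption 3A.

The same estimates and $\varepsilon_t^2\in\mathcal U(b)$ give $\sum_P\tilde e_t(\psi_i^o)^2\le2|P|+o(n^b)$ for $P\subset T_i$. Since $|\log\tilde v_t|\le C\log n$,
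$$\sum_{t\in P}\tilde e_t(\psi)^2\le2|R_P^{(i)}(\psi)|+C|P|\log n+o(n^b).$$
Summing (4.6) over $P$ and using $2\eta/s<a/2-b$ proves Assumption 3B. □

### 4.4. Sharpness of the conditions

For either family, let $\bar\nu_j=\sup\{\nu:E|\varepsilon_{1,j}|^\nu<\infty\}$ and let $\kappa_j$ be given by (4.1) or (4.3). Define
$$a^*=\max_j\max\Big\{\frac4{\bar\nu_j},\ \frac{\kappa_j-1}{\kappa_j+d_j/2}\Big\},$$
omitting the second term when $\mu_4=\infty$.

**Theorem 2.** *Consider the models of Section 4.2 or 4.3, with each true parameter interior to its parameter set. Let $\tau_j=\lfloor n\lambda_j\rfloor$ for fixed $0=\lambda_0<\dots<\lambda_{m_o+1}=1$. Let $h_n=\lceil hn^a\rceil$ with $h>0$ and $0<a\le1$. If $a=1$, assume $4h<\min_j(\lambda_j-\lambda_{j-1})$. Then the convergence*
$$\hat m\to m_o,\qquad\hat\tau_j/n\to\lambda_j,\qquad\hat\psi_j\to\psi_j^o\quad\text{for all }j\tag{4.7}$$
*has probability one if $a>a^*$ and probability zero if $a<a^*$.*

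*Proof.* The first assertion follows from Theorem 1 and Propositions 4 and 5. For the second, we derive a contradiction on almost every path satisfying (4.7). Write $\hat e_t=\tilde e_t(\hat\psi_j)$.

Let $(u_1,u_2)$ be a unit vector, equal to $(1,0)$ in the GARCH case, and put
$$S(x)=u_1(x^2-1)/\sqrt2+u_2x.$$
For small $|s|$, multiplying the standard normal density by $e^{sS(x)-\Lambda(s)}$ gives another normal density, where the normalizing constant satisfies $\Lambda(s)=s^2/2+O(s^3)$. In an ARMA model this tilt is an $O(s)$ change of $(\mu,\sigma^2)$. In a GARCH model it multiplies $(\omega,\alpha_1,\dots,\alpha_p)$ by $1+O(s)$. So there is an admissible parameter near $\hat\psi_j$ whose log-likelihood is $\tilde l_t(\hat\psi_j)+sS(\hat e_t)-\Lambda(s)$.

Let $I$ be a subinterval of the $j$-th fitted segment such that $I$ and the nonempty remaining parts all have length at least $h_n$. Making $I$ a separate segment raises the penalty by at most $x_n=C\log n$. If $I$ ends at $\hat\tau_j$, we may take $x_n=\log n+\frac12d_j\log|I|+C$. Give $I$ the tilted parameter with $s=\pm\sqrt{2x_n/|I|}$. Optimality of the estimator implies
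$$\Big|\sum_{t\in I}S(\hat e_t)\Big|\le(1+o(1))\sqrt{2|I|x_n}.\tag{4.8}$$

*Case 1: $a<4/\bar\nu_j$ for some $j$.* Take $(u_1,u_2)=(1,0)$ and let $t$ be within $O(1)$ of the midpoint of $T_j$. Apply (4.8) to $[t,t+h_n]$ and $(t,t+h_n]$, and subtract. This gives
$$\hat e_t^2=O(n^{a/2}\sqrt{\log n}).\tag{4.9}$$

Let $W_i=C\sup_\Psi|\zeta_i|$ for ARMA models and $W_i=C(1+\sup_\Psi v_i)$ for GARCH models, with $C$ large and deterministic. This stationary ergodic sequence is $\mathcal F_{i-1}$-measurable. The initial-value errors $\tilde e_t-e_i$ (ARMA) and $\tilde v_t-v_i$ (GARCH) are bounded by $\rho^i$ times a power of $n$, for which finite innovation variance is enough. Hence, for large $n$ and $n_j/4\le i\le n_j$,
$$|\hat e_{\tau_{j-1}+i}|\ge|\varepsilon_i|/W_i-W_i.$$

Choose $\nu\in(\bar\nu_j,4/a)$ and $M$ with $P(W_1\le M)>0$. The numbers $P(|\varepsilon_1|>i^{1/\nu})$ decrease and have infinite sum. The ergodic theorem and summation by parts give
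$$\sum_i\mathbf 1\{W_i\le M\}\,P(|\varepsilon_1|>i^{1/\nu})=\infty\quad\text{a.s.}$$
By the conditional Borel–Cantelli lemma, infinitely many $i$ satisfy both $W_i\le M$ and $|\varepsilon_i|>i^{1/\nu}$. For each of them choose $n$ with $n_j=2i+O(1)$. Then $\hat e_{\tau_{j-1}+i}^2\ge cn^{2/\nu}$, which contradicts (4.9).

*Case 2: $a\ge4/\bar\nu_j$ for all $j$.* Then for some $j$ we can choose $a'$ with
$$a<a'<\frac{\kappa_j-1}{\kappa_j+d_j/2}<1.$$
By Propositions 4 and 5, the assumptions hold with exponents $(a',b)$ for some $b<a'/2$, and hence with $(1,b)$. Under (4.7) the estimator is eventually also a minimizer among partitions with segments of length at least $h'n$, for a small $h'>0$. Theorem 1 therefore gives
$$\hat\tau_j-\tau_j=o(n^b),\qquad|g_j(\hat\psi_j)|^2=O(n^{-1}\log n).\tag{4.10}$$

In the ARMA case take $(u_1,u_2)$ to be a leading eigenvector of (4.2). Since $\kappa_j>1$, we may take $u_1>0$. In both families $S$ is then bounded below, and $S(\varepsilon_1)$ has mean zero and variance $\kappa_j$. If $x\to\infty$ and $x/k\to0$, then
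$$P\Big(\sum_{t=1}^kS(\varepsilon_t)\ge\sqrt{2\kappa_jkx}\Big)\ge e^{-(1+o(1))x}.$$
To see this, split the sum into $L=\lfloor2x/M^2\rfloor$ nearly equal groups. By the central limit theorem, each exceeds $\sqrt{2\kappa_jkx}/L$ with probability tending to $1-\Phi(M)$. It remains to use $\log(1-\Phi(M))\sim-M^2/2$ as $M\to\infty$.

Let $N$ run through the powers of two, and put $k=\lfloor N^{a'}\rfloor$ and $x=(1-a'-\delta)\log N$ for a small $\delta>0$. Among $\lfloor N/k\rfloor$ disjoint blocks of length $k$ in $(N,2N]$, the probability that none has sum at least $\sqrt{2\kappa_jkx}$ is eventually at most $\exp(-N^{\delta/2})$. So almost surely such a block $(i-k,i]$ exists for all large $N$.

Choose $n$ with $n_j=i+N^b+O(1)$, so that $n\asymp N$, and let $I=(\tau_{j-1}+i-k,\hat\tau_j]$. By (4.10), $I$ consists of the block followed by $O(n^b)$ points. Those points contribute at least $-O(n^b)=-o(\sqrt k)$ to $\sum_IS(\hat e_t)$.

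On the block, initial-value errors are negligible. The formulas for $e_t$ give $|S(e_t(\psi))-S(\varepsilon_t)|\le C|g_j(\psi)|B_t$ on $N_j$. By Assumption 2C, the sum of $B_t$ over the block is $O(k)$. Replacing residuals by innovations thus costs $O(k\sqrt{\log n/n})=o(\sqrt k)$. Now (4.8) gives
$$\kappa_j(1-a'-\delta)\le1+a'd_j/2.$$
For small $\delta$ this contradicts the choice of $a'$. □

**Example 2.** Gaussian innovations give $a^*=0$, so every polynomial minimum length is allowed. For AR(1) or GARCH(1,1) pieces with Laplace innovations, all moments are finite, but $\kappa=5/2$ and $d=3$, so $a^*=3/8$. If some piece has $E|\varepsilon_1|^{4-\delta}=\infty$ for a $\delta>0$, then $a^*>1$, and strong consistency fails even for segments of length proportional to $n$. □

Theorem 2 does not decide the case $a=a^*$. For ARMA models, Proposition 4 gives consistency there when $E|\varepsilon_1|^{4/a}<\infty$ in every piece and (3.1) holds.

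## Appendix A: Proofs of propositions and lemmas

*Proof of Proposition 1.* By Assumption 3A we may replace $R_I^{(j)}$ with the corresponding sum of $r_{t,j}$. The first bound is then Assumption 1A with $F=\Psi$. For the second we use Wald's covering argument. By continuity and monotone convergence, each $\psi\in F$ has a compact neighborhood $F_\psi$ with $E\sup_{F_\psi}r_{1,j}<0$. Cover $F$ by finitely many of them and apply Assumption 1A to each. □

*Proof of Proposition 2.* Fix $j$ and a model, and drop $j$ from the notation. By Proposition 1 it suffices to treat $\psi$ in an arbitrarily small compact neighborhood $N'$ of $Z$. By Assumption 3A, for any $c>0$ we have $|\Delta_I|\le\frac12c|I||g|^2+C$ when $|I|\ge h'n^a$. Since $n_j\to\infty$ and $n_j\le n$, it is enough to prove that, almost surely for large $n$,
$$\sum_{t\in I}r_t(\psi)\le\kappa\log\frac n{|I|}+\frac\eta2\log n-c|I||g(\psi)|^2\tag{A.1}$$
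for all $\psi\in N'$ and all $I\subset[1,n]$ with $|I|\ge h'n^a$.

We use an inequality of Delyon [10]. For all real $x$,
$$e^{x-x^2/6}\le1+x+x^2/3.$$
Indeed, the logarithm of the right side minus that of the left vanishes at zero and has derivative $x^3/(9+9x+3x^2)$. So for a square integrable martingale difference $V$, the process $\exp\{\lambda\sum V_t-\frac12\lambda^2\sum Q_t(V)\}$ is a supermartingale. For a fixed interval $J$, let $\max_{J'}$ range over its initial subintervals. The maximal inequality gives
$$P\Big(\max_{J'}\Big|\sum_{J'}V_t\Big|>\sqrt{2vx},\ \sum_JQ_t(V)\le v\Big)\le2e^{-x}.\tag{A.2}$$

Fix a small $\delta>0$. Define the compact set
$$\mathcal S=\{s=(u,\psi):\psi\in N',\ u^TH(\psi)u=1\},$$
and put $V_t(s)=u^TU_t(\psi)$. By (2.4) and dominated convergence, we can choose $N'$ so that $EV_1(s)^2\le\kappa+\delta$ on $\mathcal S$. Also $|V_t(s)-V_t(s')|\le CB_t|s-s'|^\alpha$.

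Take nets $\mathcal S_i\subset\mathcal S$, $i\ge0$, of mesh $\delta_02^{-i}$ and cardinality at most $C_{\delta_0}2^{Di}$, where $D$ is the ambient dimension. Call an interval $J$ *regular* if
$$\max_{s\in\mathcal S_0}\sum_JQ_t(V(s))\le(\kappa+2\delta)|J|,\qquad\sum_JQ_t(B)\le(EB_1^2+1)|J|.$$
Put $M(J)=\sup_{\mathcal S}\max_{J'}|\sum_{J'}V_t(s)|$.

Link each point of $\mathcal S_i$ to a nearest point of $\mathcal S_{i-1}$. Apply (A.2) at level $x\ge1$ to the points of $\mathcal S_0$, and at level $x+(D+1)i$ to the differences along links from $\mathcal S_i$. Outside an event of probability at most $C_{\delta_0}e^{-x}$, a regular $J$ then satisfies
$$M(J)\le\sqrt{2(\kappa+2\delta)|J|x}+C\sum_{i\ge1}(\delta_02^{-i})^\alpha\sqrt{|J|(x+(D+1)i)},$$
where $C$ does not depend on $\delta_0$. Fixing $\delta_0$ small enough, we obtain
$$P\Big(J\text{ is regular},\ M(J)>\sqrt{2(\kappa+3\delta)|J|x}\Big)\le Ce^{-x}.\tag{A.3}$$

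For powers of two $k\le N$, consider the intervals $(ik,(i+l)k]\subset(0,2N]$ with $1\le l\le2/\delta+2$. There are $O(N/k)$ of them. Apply (A.3) to each with $x=\log(N/k)+\delta\log N$. The total probability for a given $N$ is $O(N^{-\delta}\log N)$, which is summable over powers of two. So almost surely none of these events occurs for large $N$.

Given $n$ and $I$, take $N/2<n\le N$ and $\delta|I|/2<k\le\delta|I|$. Let $J$ be the smallest interval of the above form containing $I$, and let $J_0$ consist of its first $k$ points. Then $|J|\le(1+2\delta)|I|$. By Assumption 2C, both $J$ and $J_0$ are regular for large $n$, uniformly in $I$. Hence
$$\sup_{\mathcal S}\Big|\sum_IV_t(s)\Big|\le M(J)+M(J_0)\le\sqrt{2|I|x_I},$$
where
$$x_I=(\sqrt{1+2\delta}+\sqrt\delta)^2(\kappa+3\delta)\{\log(n/|I|)+2\delta\log n\}.$$

By dominated convergence, $\mathcal S$ is covered by finitely many compact sets $F$ with $E\sup_F(-u^TH_1u)<-1+\delta/2$. Assumption 2C therefore gives $\sum_Iu^TH_t(\psi)u\ge(1-\delta)|I|$ on $\mathcal S$ for large $n$.

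Finally write $g(\psi)=\lambda u$, with $(u,\psi)\in\mathcal S$ and $\lambda\ge0$. By (2.3),
$$\sum_Ir_t(\psi)\le\lambda\sqrt{2|I|x_I}-\tfrac12(1-\delta)|I|\lambda^2\le\frac{x_I}{1-3\delta}-\delta|I|\lambda^2.$$
Since $\lambda^2\ge c|g|^2$ and $\log(n/|I|)\le\log n$, this proves (A.1) when $\delta$ is small enough in terms of $\eta$. □

*Proof of Lemma 1.* i) Replacing $W_t$ by $\max(W_t,-M)+M$ with $M$ large, we may assume $W_t\ge0$. Fix $x>EW_1$ and $1/p<v<w$, and let $N$ run through the powers of two. By the Borel–Cantelli lemma, $\max_{t\le N}W_t\le N^v$ eventually. So it suffices to treat $\bar W_t=\min(W_t,N^v)$.

Let $k=\lceil\log^2N\rceil$. We construct identically distributed variables $W'_t\in[0,N^v]$, independent within each residue class modulo $k$, with
$$EW'_t=E\bar W_t,\qquad E|\bar W_t-W'_t|\le CN^v\rho^k.$$
In the GMC case take $W'_t=E(\bar W_t\mid\varepsilon_t,\dots,\varepsilon_{t-k+1})$. In the mixing case apply the coupling lemma of [17, Chapter 5] successively along each residue class. That lemma states that a variable $X\in[0,M]$ has a copy $X'$ independent of a given $\sigma$-field $\mathcal A$, constructed from $\mathcal A$, $X$ and an independent uniform variable, such that $E|X-X'|$ is at most $4M$ times the strong mixing coefficient between $\mathcal A$ and $X$. In either case, the probabilities that $\sum_{t\le N}|\bar W_t-W'_t|>1$ are summable in $N$.

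Choose $\delta>0$ with $(e^\delta-1)EW_1\le\delta x$, and put $\lambda=\delta/(kN^v)$. Hölder's inequality over the residue classes and convexity give
$$E\exp\Big(\lambda\sum_IW'_t\Big)\le\big(Ee^{k\lambda W'_1}\big)^{|I|/k}\le e^{\lambda x|I|}.$$
Thus $\sum_I(W'_t-x)$ exceeds $N^v\log^4N$ with probability at most $e^{-c\log^2N}$. Summing over the at most $N^2$ intervals, we conclude that
$$\max_{I\subset[1,N]}\sum_I(\bar W_t-x)=O(N^v\log^4N)=o(N^w)\quad\text{a.s.}\tag{A.4}$$
This proves (i). Note that (A.4) itself uses only a finite mean.

ii) The case $w=1$ is the ergodic theorem, so let $w<1$. First suppose that $W$ is iid and nonnegative, with $EW_1^{1/w}<\infty$. Choose $v<w$ with $2v/w>1+w$. The truncated variables satisfy (A.4). The probability that two values above $N^v$ occur within distance $N^w$ in $[1,N]$ is $O(N^{1+w-2v/w})$, which is summable over powers of two. Also $\max_{t\le N}W_t=o(N^w)$ almost surely. These large values therefore contribute $o(N^w+|I|)$ to the sum over any interval $I$. As $x>EW_1$ is arbitrary, $W\in\mathcal U(w)$.

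In general, put $z_t=(z(\varepsilon_t)-M)^+$ and $D_t=\sum_{k\ge0}\rho^kz_{t-k}$. Then
$$W_t\le\min\Big(W_t,\frac M{1-\rho}\Big)+D_t,\qquad\sum_{s<t\le s'}D_t\le\frac1{1-\rho}\Big(D_s+\sum_{s<t\le s'}z_t\Big).$$
The truncated sequence is in $\mathcal U(w)$ by (i), and its mean is at most $EW_1$. We have $\max_{0\le s\le n}D_s=o(n^w)$ almost surely, because $ED_0^{1/w}<\infty$. Finally, $z_t\in\mathcal U(w)$ by the iid case, and $Ez_1\to0$ as $M\to\infty$. This proves (ii). □
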